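# Locally private PCA at the central rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider estimating the leading $r$-dimensional eigenspace of a symmetric $n\times n$ matrix under entry-level local privacy. For eigengap $\Delta$ and concentrated-privacy budget $\rho$, we show that a noisy power iteration attains error $\alpha$ once $\rho\Delta^2\gtrsim r\mu/\alpha^2+r\log n$, where $\mu$ is the coherence of the target eigenspace alone. The first term was previously attained only with a trusted curator. For the leading eigenvector, we prove that both terms are necessary. In particular, no amount of interaction removes the $\log n$, even on instances where a curator does not pay it.

## 1 Introduction

We study principal component analysis of a symmetric matrix $A$ whose rows belong to $n$ users, none of whom trusts the server. The standard example is a graph in which every vertex knows its own edges and wants each of them kept private (Dhulipala et al., 2022; Eden et al., 2023). The simplest protocol perturbs every entry. Its noise has spectral norm of order $\sqrt n$, which hides the spectrum of any sparse graph. Guarantees for locally private spectral clustering have accordingly required degrees of about $\sqrt n$ (Hehir et al., 2022; Suppakitpaisarn and Mukherjee, 2025).

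The private power method (Hardt and Roth, 2013; Hardt and Price, 2014; Balcan et al., 2016; Nicolas et al., 2024) can avoid this dependence on $n$. It can also be run locally, since row $i$ of a product $AX$ depends only on row $i$ of $A$. However, its guarantees ask that *every* eigenvector of $A$ be spread out, a condition that one small isolated clique can destroy.

Hardt and Roth conjectured that only the leading eigenvectors should matter. This was confirmed by d'Orsi and Novikov (2025), whose algorithm also removes the power method's dependence on the relative eigengap and its need for an oversized output space. That algorithm computes the exact spectral projector and then perturbs it, so it needs a curator who sees all of $A$. To our knowledge, it has remained open whether a local protocol, or any method that accesses $A$ through noisy products, can do as well. *We show that one can, provided $\rho\Delta^2\gtrsim r\log n$, and that the logarithm in this condition is unavoidable.*

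**Table 1.** Value of $\rho\Delta^2$ sufficient for error $\alpha$, up to constants. For $(\varepsilon,\delta)$-private algorithms, read $\rho=\varepsilon^2/\log(1/\delta)$. Here $\bar\mu\ge\mu$ is the coherence of all eigenvectors and $L=(\lambda_r/\Delta)\log n$. The second row is stated for positive semidefinite $A$.

| Paper | Requirement | Model | Notes |
|---|---|---|---|
| input perturbation | $n/\alpha^2$ | local | one round |
| Hardt and Price (2014) | $r\bar\mu L\log L\log n/\alpha^2$ | local | output has dimension $2r$ |
| d'Orsi and Novikov (2025) | $(r\mu+\log(1/\delta))/\alpha^2$ | central | |
| this paper | $r\mu/\alpha^2+r\log n$ | local | both terms necessary for $r=1$ |

**Technical contributions.** The usual power method renormalises its iterate and scales the next noise to the largest entry. We never renormalise, and we keep the noise level fixed. Every iterate is then Gaussian, with a covariance that is a function of $A$. The unwanted eigenvectors contribute bounded variance to each coordinate, however coherent they are.

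Two further ingredients remove the extra logarithms. First, we keep one privacy *clock* per coordinate, following the individual accounting of Feldman and Zrnic (2021). Taking the maximum over coordinates then adds $\log n$ to the total cost instead of multiplying it by $\log n$. Second, we construct low-degree filters whose product amplifies all leading eigenvectors equally, up to a constant. These combine polynomial approximations of a step (Frostig et al., 2016; Allen-Zhu and Li, 2017) with a factorisation of maximally flat polynomials (Herrmann, 1971).

For the lower bound, we prove that the information in a private message is at most a constant times its cost times one plus the information already available. This is a contraction inequality in the tradition of Duchi et al. (2013), with an explicit dependence on the current posterior.

**Proof insight and outlook.** Both bounds describe the same process. The server starts with squared correlation $1/n$, and each doubling of it costs about $1/\Delta^2$. Simchowitz et al. (2018) used geometric growth of information to bound the number of exact matrix–vector queries. Here the messages may be nonlinear and arbitrarily numerous, so we measure time by the budget spent. The adaptivity of the protocol only affects how fast this clock runs.

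## 2 Notation and problem setting

We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean and spectral norms, and $\sigma_r$ for the $r$th largest singular value. The letters $C,c$ denote positive universal constants that may change between occurrences. The Rényi divergence of order $\kappa$ is $D_\kappa$, and $\mathsf T_k,\mathsf U_k$ are the Chebyshev polynomials of the first and second kind.

An $a\times b$ standard Gaussian matrix $G$ satisfies each of
$$\|G\|\le\sqrt a+\sqrt b+t,\qquad \sigma_a(G)\ge\sqrt b-\sqrt a-t\quad(\text{if }a\le b)\tag{1}$$
with probability at least $1-e^{-t^2/2}$ (Davidson and Szarek, 2001).

**Eigenspace estimation.** Let $A\in\mathbb R^{n\times n}$ be symmetric with eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, and fix $1\le r<n$. The server knows numbers $B\ge\|A\|$ and $0<\Delta\le\lambda_r-\lambda_{r+1}$. The target is the projector $P$ onto the leading $r$ eigenvectors. Its coherence,
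$$\mu=\frac nr\max_{j\in[n]}P_{jj}\ \ge 1,$$
is not known to the server. The error of a rank-$r$ projector $\hat P$ is $\|\hat P-P\|$.

**Local protocols.** User $i$ holds row $i$ of $A$. A *randomiser* $R$ maps a row to a distribution on messages. It has *cost vector* $(c_j)_{j\in[n]}$ if
$$D_\kappa(R(a)\,\|\,R(a+te_j))\le\kappa c_j\qquad\text{for all }a\in\mathbb R^n,\ j\in[n],\ |t|\le1,\ \kappa>1.\tag{2}$$
In each round, the server uses the transcript so far to choose a randomiser for every user, and the users reply with fresh independent randomness. The protocol is *$\rho$-private* if, on every transcript and for all $i,j$, the $j$th costs of the randomisers run by user $i$ sum to at most $\rho$.

By fully adaptive composition (Feldman and Zrnic, 2021), changing one pair $A_{ij}=A_{ji}$ by at most one then changes the law of the transcript by at most $2\kappa\rho$ in $D_\kappa$. This is $2\rho$-concentrated differential privacy. For $\varepsilon\le\log(1/\delta)$, it implies $(\varepsilon,\delta)$-differential privacy when $\rho=c\varepsilon^2/\log(1/\delta)$ (Bun and Steinke, 2016). A pure $\varepsilon$-private randomiser has costs $\varepsilon^2/2$, so edge-private protocols whose pure parameters sum to $\varepsilon$ are included, with $\rho=\varepsilon^2/2$.

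We call a protocol *homogeneous* if its randomisers satisfy (2) with right-hand side $\kappa c_jt^2$ for every real $t$. Adding Gaussian or Laplace noise to Lipschitz queries gives such protocols.

## 3 Filtered noisy power iteration

**Algorithm description.** The protocol repeatedly multiplies a Gaussian matrix by a polynomial in $A$. The polynomials come from the next lemma, which is proved in Appendix A.

**Lemma 1 (Filters).** *There is a universal constant $K\ge2$ with the following property. For every $\xi\in(0,1]$ and every positive multiple $S$ of three, there are an integer $m\le C/\xi$ and real polynomials $f_s=\sum_{k=0}^m a_{s,k}\mathsf T_k$, $s\in[S]$, with $|a_{s,k}|\le C/(k+1)$, such that*

- *(F1) $|f_s|\le1/2$ on $[-1,-\xi]$ for all $s$;*
- *(F2) $\prod_{s=1}^S f_s\ge K^S/2$ on $[\xi,1]$;*
- *(F3) $\big|\prod_{s<i\le t}f_i\big|\le K^S2^{-(S-t+s)}$ on $[-1,1]$ for all $0\le s\le t\le S$.*

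Algorithm 1 amplifies the part of the spectrum above a level $z$. It uses a universal constant $C_0\ge1$, which is fixed in Lemma 6.

> **Algorithm 1:** $\mathrm{Amplify}(z,\gamma,p,\beta,\rho')$
>
> **inputs:** level $z$, width $\gamma\le B$, number of columns $p\ge4r$, accuracy $\beta\le1/2$, budget $\rho'$
>
> 1. Let $H=(A-zI)/(4B)$ and $\theta=C_0\sqrt{n+p}$. Let $S$ be the least positive multiple of three with $K^S\sqrt p\ge8\theta/\beta$. Take the filters of Lemma 1 with $\xi=\gamma/(4B)$.
> 2. Draw a standard Gaussian $X_0\in\mathbb R^{n\times p}$.
> 3. For $s=1,\dots,S$, set $V_{s,0}=X_{s-1}$ and, with fresh standard Gaussian matrices $G_{s,k}$, compute
> $$V_{s,1}=HV_{s,0}+\frac{G_{s,0}}{\sqrt m},\qquad V_{s,k+1}=2\Big(HV_{s,k}+\frac{G_{s,k}}{\sqrt m}\Big)-V_{s,k-1}\quad(1\le k<m).$$
> Set $X_s=\sum_{k=0}^m a_{s,k}V_{s,k}$.
> 4. If a product in step 3 would take a clock above $\rho'$, stop before requesting it and return *blocked*. Otherwise return $X_S$.

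**Noise scale and clocks.** To obtain $HV+G/\sqrt m$, the server publishes $V$. User $i$ returns row $i$ of $AV$ plus Gaussian noise of variance $16B^2/m$ per entry. This randomiser has costs
$$c_j=\frac{m\|e_j^\top V\|^2}{32B^2}\le\frac{C}{\gamma^2}\cdot\frac{\|e_j^\top V\|^2}{m}.\tag{3}$$
They are public and the same for all users. The $j$th *clock* of a run is the running sum of its $j$th costs.

The full protocol locates the gap by bisection and then amplifies once more.

> **Algorithm 2:** locally private eigenspace estimation
>
> **inputs:** $r,B,\Delta$, accuracy $\alpha$, budget $\rho$
>
> 1. Let $p_l=4r+256(l+1)$ and $\rho_l=(3/4)^l\rho/4$. Set $a=-B$ and $w=2B$. Let $N\ge0$ be the least integer with $2B(3/4)^N\le\Delta/2$.
> 2. For $l=N,\dots,1$, run $\mathrm{Amplify}(a+w/2,\,w/4,\,p_l,\,1/2,\,\rho_l)$. If the run is blocked or $\sigma_r(X_S)>\theta$, increase $a$ by $w/4$. In either case, replace $w$ by $3w/4$.
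> 3. Run $\mathrm{Amplify}(a-\Delta/4,\,\Delta/4,\,p_0,\,\alpha,\,\rho_0)$. Return the projector $\hat P$ onto the top $r$ left singular vectors of $X_S$, or any rank-$r$ projector if the run is blocked.

**Computational complexity.** A run takes $Sm\le C(B/\gamma)\log(n/\beta)$ rounds, and the widths $\gamma$ decrease geometrically. The protocol therefore uses $O((B/\Delta)\log(n/\alpha))$ rounds and $O(r(B/\Delta)\log(n/\alpha))$ matrix–vector products. No dense $n\times n$ matrix is formed. We have not optimised the constants, which are large.

**Current state of the art.** With a curator, d'Orsi and Novikov (2025) attain $(\varepsilon,\delta)$-privacy and, with probability $0.99$, error
$$O\Big(\frac{\sqrt{r\mu+\log(1/\delta)}}{\lambda_r-\lambda_{r+1}}\cdot\frac{\sqrt{\log(1/\delta)}}{\varepsilon}\Big).\tag{4}$$
Unlike ours, their algorithm needs no prior bound on the gap.

## 4 Results

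We prove one upper bound and two lower bounds.

**Theorem 2 (Error bound for Algorithm 2).** *Algorithm 2 is $\rho$-private and homogeneous. If $\alpha\in(0,1/2]$ and*
$$\rho\Delta^2\ge Cr\Big(\frac{\mu}{\alpha^2}+\log n\Big),\tag{5}$$
*then $\|\hat P-P\|\le\alpha$ with probability at least $0.99$.*

**Theorem 3 (The logarithm is necessary).** *Let $v$ be uniform on $\{\pm1\}^n$, $u=v/\sqrt n$ and $A=\Delta uu^\top$, so that $r=\mu=1$. Let $\hat u$ be a unit vector returned by a $\rho$-private protocol with at most $T$ rounds. Suppose that $\Delta=n/2$, or that the protocol is homogeneous and $\Delta>0$ is arbitrary. Then*
$$\mathbb E\langle\hat u,u\rangle^2\le\frac Cn\Big(1+\frac{C\rho\Delta^2}{T}\Big)^T\le\frac Cn\,e^{C\rho\Delta^2}.$$

**Proposition 4 (The coherence term is necessary).** *Let $n\ge4$, let $k\le n/2$ be a positive integer, and let $\alpha\le1/20$ and $\rho=1/(4k^2)$. There is a family of matrices with $r=1$, $\mu\le n/k$ and $\rho\Delta^2\ge n/(5000k\alpha^2)$ such that no $\rho$-private protocol attains error $\alpha$ with probability $0.99$ on every member.*

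Theorem 2 gives error $O(\sqrt{r\mu/\rho}/\Delta)$ whenever $\rho\Delta^2\ge Cr\log n$. With $\rho=c\varepsilon^2/\log(1/\delta)$, this is (4) without the additive $\log(1/\delta)$, and without a curator.

Theorem 3 shows that the expected squared correlation is $O(n^{-1/2})$ when $\rho\Delta^2\le c\log n$. For $\Delta=n/2$, the instance is the adjacency matrix of two disjoint cliques, up to a public shift. A curator can solve it with $\rho\Delta^2=O(1)$. Indeed, the $\varepsilon$-private exponential mechanism (McSherry and Talwar, 2007) maximises $x^\top Ax=\langle x,v\rangle^2/2$ over $x\in\{\pm1\}^n$ to within $O(n/\varepsilon)$, so it suffices that $\varepsilon n$ be a large constant. The logarithm is thus a cost of locality.

The theorem also bounds the interaction required. One round needs $\rho\Delta^2\gtrsim n$, and any fixed number $T$ of rounds needs $\rho\Delta^2\gtrsim n^{1/T}$. At $\rho\Delta^2=O(\log n)$, one needs $T=\Omega(\log n)$. Algorithm 2 matches this, since we may take $B=\Delta$ on these instances.

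## 5 Proof of Theorem 2

Fix one run of Algorithm 1 with $|z|\le B$, so that the spectrum of $H$ lies in $[-1/2,1/2]$. We analyse the *free* run, which ignores the budget. The actual run is blocked exactly when some clock of the free run ends above $\rho'$, and otherwise the two agree.

**The law of the iterates.** Every matrix in the free run has the form $\sum_i\psi_i(H)G_i$, with deterministic polynomials $\psi_i$ and independent standard Gaussian matrices $G_i$. Call $\sum_i\psi_i^2$ its *profile*. In an eigenbasis of $H$, such a matrix has independent centred Gaussian entries. Their variance in a row with eigenvalue $x$ is the value of the profile at $x$.

**Lemma 5 (Profiles).** *On $[-1/2,1/2]$, the following hold:*

- *(P1) the profiles of all $X_s$ and $V_{s,k}$ are at most $C$ for $x\le-\xi$;*
- *(P2) the profile of $X_S$ is at least $K^{2S}/4$ for $x\ge\xi$;*
- *(P3) the profile of $V_{s,k}$ is at most $CK^{2S}4^{s-S}$ everywhere.*

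*Proof.* With $d_0=1$ and $d_l=2$ for $l\ge1$, the recurrence solves to
$$V_{s,k}=\mathsf T_k(H)X_{s-1}+\frac1{\sqrt m}\sum_{l<k}d_l\,\mathsf U_{k-1-l}(H)\,G_{s,l}.\tag{6}$$
On $[-1/2,1/2]$ we have $|\mathsf T_k|\le1$ and $|\mathsf U_k|\le2/\sqrt3$. Hence the profile of $V_{s,k}$ exceeds that of $X_{s-1}$ by at most $16/3$.

Summing (6) against the coefficients $a_{s,k}$ gives $X_s=f_s(H)X_{s-1}+E_s$, where
$$E_s=\frac1{\sqrt m}\sum_{l<m}b_{s,l}(H)G_{s,l},\qquad b_{s,l}=d_l\sum_{k=l+1}^m a_{s,k}\mathsf U_{k-1-l}.$$
The coefficient bound in Lemma 1 gives $|b_{s,l}|\le C\log\frac{m+1}{l+1}$. Since $\int_0^1\log^2x\,dx=2$, the profile $\phi_s$ of $E_s$ is at most $C$.

With $\phi_0=1$, the profile of $X_t$ is
$$\sum_{s=0}^t\phi_s\prod_{s<i\le t}f_i^2 .$$
By (F1), this is at most $C$ for $x\le-\xi$, which gives (P1). The term $s=0$ and (F2) give (P2). By (F3), the sum is at most $CK^{2S}4^{t-S}$ everywhere. As $K^{2S}4^{-S}\ge1$, (P3) follows. ∎

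**Signal, noise and clocks.** Let $\Pi$ project onto the eigenvectors of $A$ with eigenvalue greater than $z-\gamma$. On the range of $I-\Pi$, the eigenvalues of $H$ are at most $-\xi$.

**Lemma 6 (One run).** *If $C_0$ is large enough, then with probability at least $1-4e^{-p/32}$ the free run satisfies:*

*(a) $\|(I-\Pi)X_S\|\le\theta$;*

*(b) if $\lambda_r\ge z+\gamma$, then $\sigma_r(X_S)\ge\theta/\beta$;*

*(c) if $\operatorname{rank}\Pi\le r$, then every clock ends at or below*
$$\frac C{\gamma^2}\Big(p\log\frac n\beta+\frac{n+p}{\beta^2}\max_j\Pi_{jj}\Big).$$

*Proof.* By (P1) and (1) with $t=\sqrt p$, claim (a) fails with probability at most $e^{-p/2}$. This fixes $C_0$.

For (b), keep the rows of $X_S$ belonging to the top $r$ eigenvectors. By (P2), they form an $r\times p$ standard Gaussian matrix with each row scaled by at least $K^S/2$. Since $p\ge4r$, (1) with $t=\sqrt p/4$ gives $\sigma_r(X_S)\ge K^S\sqrt p/8\ge\theta/\beta$, except with probability $e^{-p/32}$.

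For (c), note that by (3) the $j$th clock ends at or below $C\gamma^{-2}(Q_j+Q_j')$, where
$$Q_j=\frac1m\sum_{s=1}^S\sum_{k<m}\|e_j^\top\Pi V_{s,k}\|^2,\qquad Q_j'=\frac1m\sum_{s=1}^S\sum_{k<m}\|e_j^\top(I-\Pi)V_{s,k}\|^2 .$$

We have $Q_j\le\Pi_{jj}Q$, where $Q=m^{-1}\sum_{s,k}\|\Pi V_{s,k}\|^2$ does not depend on $j$. As $\operatorname{rank}\Pi\le p$, (P3) and (1) show that the random variable $\|\Pi V_{s,k}\|^2$ has $L^p$-norm at most $CpK^{2S}4^{s-S}$. Minkowski's and Markov's inequalities then give $Q\le CpK^{2S}$, except with probability $e^{-p}$.

To bound $Q_j'$, fix one column and let $\zeta_{s,k}$ be the corresponding entry of $m^{-1/2}e_j^\top(I-\Pi)V_{s,k}$. These variables are jointly Gaussian and centred, with variances at most $C/m$ by (P1). For $t>s$, we can write $V_{t,l}$ as
$$\mathsf T_l(H)\prod_{s<i<t}f_i(H)\,X_s$$
plus a term built from the noise of stages after $s$, which is independent of $V_{s,k}$. By (F1) and (P1), the displayed matrix has profile at most $C4^{s-t}$ for $x\le-\xi$. Cauchy–Schwarz now gives, for all $s,t$,
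$$|\operatorname{Cov}(\zeta_{s,k},\zeta_{t,l})|\le C\,2^{-|t-s|}/m .$$
The absolute row sums of this covariance matrix are bounded by $C$, and hence so is its spectral norm.

The $p$ columns are independent. Thus $Q_j'$ is the squared norm of a centred Gaussian vector whose covariance $\Sigma$ has $\operatorname{tr}\Sigma\le CpS$ and $\|\Sigma\|\le C$. Such a squared norm exceeds $2\operatorname{tr}\Sigma+3\|\Sigma\|x$ with probability at most $e^{-x}$ (Laurent and Massart, 2000). Taking $x=p+\log n$ and a union bound gives $\max_jQ_j'\le C(pS+\log n)$, except with probability $e^{-p}$.

Finally, the minimality of $S$ gives $pK^{2S}\le C(n+p)/\beta^2$ and $S\le C\log(n/\beta)$. This proves (c). ∎

**Putting things together.**

*Proof of Theorem 2.* Each run respects its budget on every transcript, and $\sum_{l\ge0}\rho_l=\rho$. All randomisers add Gaussian noise to linear queries. This gives privacy and homogeneity, whatever the input.

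For accuracy, apply Lemma 6 to each run with $|z|\le B$, conditionally on the earlier runs. The total failure probability is at most $\sum_{l\ge0}4e^{-8(l+1)}<0.01$. Assume that no failure occurs.

The width in run $l$ satisfies $\gamma\ge(4/3)^l\Delta/11$, so $\rho_l\gamma^2\ge(4/3)^l\rho\Delta^2/484$. If $\operatorname{rank}\Pi\le r$, then $\Pi\preceq P$ and $\Pi_{jj}\le r\mu/n$. Using $p_l\le260(l+1)r$, $\beta\ge\alpha$ and $\log(1/\alpha)\le\mu/\alpha^2$, the bound in Lemma 6(c) is at most
$$C\gamma^{-2}(l+1)\,r(\mu/\alpha^2+\log n),$$
which is at most $\rho_l$ by (5). Hence a run with $\operatorname{rank}\Pi\le r$ is never blocked.

We claim that $\lambda_r\in[a,a+w]$ throughout step 2. These intervals lie in $[-B,B]$, so Lemma 6 applies to every run in that step. There are two cases.

- If the run is blocked, then $\operatorname{rank}\Pi>r$. If it is not blocked and $\sigma_r(X_S)>\theta$, then $\operatorname{rank}\Pi\ge r$ by (a). Either way, $\lambda_r>z-\gamma=a+w/4$.
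- Otherwise $\sigma_r(X_S)\le\theta<\theta/\beta$, and (b) gives $\lambda_r<z+\gamma=a+3w/4$.

This proves the claim. After step 2 we have $w\le\Delta/2$, so $\lambda_r\ge a$ and $\lambda_{r+1}\le a-\Delta/2$. In the final run, therefore, $\lambda_{r+1}\le z-\gamma$ and $\lambda_r\ge z+\gamma$. It follows that $|z|\le B$, that $\Pi=P$, and that the run is not blocked.

Let $\hat U\hat\Sigma\hat V^\top$ be the rank-$r$ truncated singular value decomposition of $X_S$. Since $P$ and $\hat P$ have equal rank, (a) and (b) give
$$\|\hat P-P\|=\|(I-P)\hat U\|=\|(I-P)X_S\hat V\hat\Sigma^{-1}\|\le\frac{\theta}{\theta/\alpha}=\alpha.\qquad∎$$

**Remark 7.** Step 2 alone, run with $r=1$ and $\Delta=C\sqrt{\log n/\rho}$, locates $\lambda_1$ to within $\Delta$ for *every* symmetric $A$ with $\|A\|\le B$, with probability $0.99$. No gap or coherence is needed. If $\lambda_1\le z-\gamma$, then $\Pi=0$, and Lemma 6(c) shows that the run is not blocked. So a blocked run still certifies $\lambda_1>z-\gamma$, and the rest of the bisection argument is unchanged.

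## 6 Conclusions

Once $\rho\Delta^2\gtrsim r\log n$, an interactive local protocol estimates an eigenspace at the best rate known with a curator. For the leading eigenvector, neither term in the requirement $\rho\Delta^2\gtrsim\mu/\alpha^2+\log n$ can be improved.

Some questions remain. We do not know whether the factor $r$ in front of $\log n$ is necessary. Theorem 3 covers every budget for homogeneous protocols, but for general randomisers its instance is informative only when $\rho$ is polynomially small in $n$. Sparse block models are natural candidates for hard instances at constant $\rho$. The theorem also relies on costs adding up across messages, and it would be interesting to prove it assuming only that the transcript as a whole is private.

## Organisation of the appendix

Appendix A constructs the filters. Appendix B proves the information inequality and deduces Theorem 3. Appendix C proves Proposition 4.

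## A Flat filters (proof of Lemma 1)

Write $S=3M$, and set $K_0=11^4$ and $K=2K_0$.

**Step 1: a flat product.** Let $F(h)=\sum_{k=0}^{4M}\binom{S+k-1}{k}h^k$, a Taylor polynomial of $(1-h)^{-S}$. All coefficients of the series are positive, so
$$0\le(1-h)^SF(h)\le1\qquad\text{for }h\in[0,1].\tag{7}$$
For $k>S$, the $k$th coefficient of the series is at most $4^k$. For complex $|h|\le1/10$, it follows that
$$|1-(1-h)^SF(h)|\le1.1^S\sum_{k>S}0.4^k<1/2.\tag{8}$$
In particular, $F$ has no zero in this disc, so $F(h)=\prod_{i=1}^{4M}(1-\omega_ih)$ with $|\omega_i|\le10$. The number of real roots is even. We can therefore group the factors into real quartics $F_1,\dots,F_M$, each bounded in absolute value by $K_0$ on $[0,1]$.

Define $g_s(y)=y$ for $s\le M$ and for $s>2M$, and $g_{M+i}(y)=yF_i(1-y)$ for $i\in[M]$. For $y\in[0,1]$,
$$|g_s(y)|\le K_0y,\qquad\prod_{s=1}^Sg_s(y)=y^SF(1-y).$$

**Step 2: partial products.** Consider $\prod_{s<i\le t}g_i(y)$ for $y\in[0,1]$, which omits $D=S-t+s$ factors. Its absolute value is at most $K_0^D$, by the following three cases.

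- If $y\le1/K_0$, every factor is at most one in absolute value.
- If $y>1/K_0$ and $D\le M$, every omitted factor equals $y$, and (7) gives the bound $y^{-D}\le K_0^D$.
- If $D>M$, the absolute value is at most $K_0^M\le K_0^D$.

**Step 3: composition with a step.** Let $m_0=\lceil2\pi KK_0/\xi\rceil$. The Fejér kernel
$$\Phi(\varphi)=\frac{\sin^2(m_0\varphi/2)}{2\pi m_0\sin^2(\varphi/2)}$$
is a probability density on $[-\pi,\pi]$ and an even trigonometric polynomial of degree $m_0-1$. Its mass on $\{|\varphi|\ge\xi\}$ is at most $\pi/(m_0\xi)\le1/(2KK_0)$. Define a polynomial $q$ by
$$q(\cos\vartheta)=\int_{-\pi}^{\pi}\Phi(\varphi)\,\mathbf 1\{\cos(\vartheta-\varphi)>0\}\,d\varphi .$$
Then $0\le q\le1$ on $[-1,1]$. Since the cosine is 1-Lipschitz, $q\le1/(2KK_0)$ on $[-1,-\xi]$ and $1-q\le1/(2KK_0)$ on $[\xi,1]$.

Set $f_s=K\,(g_s\circ q)$ and $m=5m_0$. Property (F1) follows from $|g_s(y)|\le K_0y$, and (F2) from (8). Property (F3) follows from Step 2, because $K^{S-D}K_0^D=K^S2^{-D}$.

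It remains to bound the coefficients. Over one period, $q(\cos\vartheta)$ has total variation at most two, being an average of indicators of arcs. The $g_s$ are bounded and Lipschitz on $[0,1]$ with universal constants. Hence $f_s(\cos\vartheta)=\sum_ka_{s,k}\cos k\vartheta$ has supremum and total variation at most $C$. Integration by parts gives $|a_{s,k}|\le C/(k+1)$. ∎

## B Growth of information (proof of Theorem 3)

We use two standard facts. The first is the Donsker–Varadhan inequality, $\mathbb E_\nu g\le\mathrm{KL}(\nu\|\pi)+\log\mathbb E_\pi e^g$. The second is the following consequence of Hölder's inequality (Bun and Steinke, 2016): for $k,\kappa>1$,
$$D_\kappa(P_1\|P_3)\le\frac{k\kappa}{k\kappa-1}D_{\frac{k\kappa-1}{k-1}}(P_1\|P_2)+D_{k\kappa}(P_2\|P_3).$$
Suppose that $D_\kappa(P_1\|P_2)\le\kappa c$ and $D_\kappa(P_2\|P_3)\le\kappa c'$ at all orders. Optimising over $k$ then gives
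$$D_\kappa(P_1\|P_3)\le\kappa(\sqrt c+\sqrt{c'})^2\qquad\text{for all }\kappa>1.\tag{9}$$

**Lemma 8 (Information in one message).** *There is a universal $\eta_0>0$ with the following property. Let $(R_x)_{x\in\{\pm1\}^d}$ be distributions with $D_\kappa(R_x\|R_{x'})\le\kappa c_j$ for all $\kappa>1$ whenever $x,x'$ differ only in coordinate $j$. Suppose that $\eta=\sum_jc_j\le\eta_0$, and let $\pi$ be uniform on $\{\pm1\}^d$. If $X\sim\nu$ and $Z\sim R_X$, then*
$$I(X;Z)\le C\eta\,\big(1+\mathrm{KL}(\nu\|\pi)\big).$$

*Proof.* Coordinates with $c_j=0$ do not affect $R_x$, and discarding them can only decrease $\mathrm{KL}(\nu\|\pi)$. So assume that all $c_j>0$, and take $\eta_0\le1$. Let $\bar R=\mathbb E_\pi R_X$.

*Step 1: a uniform input.* In this step, let $X\sim\pi$ and $Z\sim R_X$. Set $b_j=\mathbb E[X_j\mid X_{<j},Z]$. By Bayes' rule,
$$\frac{dR_X}{d\bar R}(Z)=\prod_j(1+X_jb_j).$$
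We have $\mathbb E[(1+X_jb_j)^2\mid X_{<j},Z]=1+3b_j^2$, so $\prod_j(1+X_jb_j)^2e^{-3b_j^2}$ has mean at most one. By Cauchy–Schwarz,
$$1+\mathbb E_\pi\chi^2(R_X\|\bar R)=\mathbb E\prod_j(1+X_jb_j)\le\Big(\mathbb E\,e^{3\sum_jb_j^2}\Big)^{1/2}.\tag{10}$$

Condition on $X_{<j}$, and let $R^\pm$ be the law of $Z$ given also $X_j=\pm1$. Then $b_j=\tanh(\ell/2)$, where $\ell=\log(dR^+/dR^-)(Z)$. By joint convexity of $\exp((\kappa-1)D_\kappa)$, we have $D_\kappa(R^\pm\|R^\mp)\le\kappa c_j$.

The Chernoff bound now gives $R^+(\ell>c_j+t)\le e^{-t^2/(4c_j)}$ for $t>0$. The same bound holds under $R^-$, whose density is smaller on this event. By symmetry,
$$\mathbb P(|\ell|>c_j+t)\le2e^{-t^2/(4c_j)}.$$
Since $|b_j|\le|\ell|$ and $c_j\le1$, there is a universal $C_1$ with $\mathbb E\exp(b_j^2/(C_1c_j))\le2$. Jensen's inequality with weights $c_j/\eta$ gives $\mathbb E\exp(\sum_jb_j^2/(C_1\eta))\le2$.

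Choose $\eta_0\le1/(3C_1)$. By Jensen's inequality again, the right-hand side of (10) is at most $2^{3C_1\eta/2}$. Hence $\mathbb E_\pi\chi^2(R_X\|\bar R)\le C_2\eta$ for a universal $C_2$.

*Step 2: an arbitrary input.* By Markov's inequality, the set $\mathcal G=\{y:\chi^2(R_y\|\bar R)\le2C_2\eta\}$ has $\pi(\mathcal G)\ge1/2$. Define
$$h(x)=\min_{y\in\mathcal G}\sum_j\sqrt{c_j}\,\mathbf 1\{x_j\ne y_j\}.$$
Under $\pi$, McDiarmid's inequality bounds each tail of $h-\mathbb E_\pi h$ at $t$ by $e^{-2t^2/\eta}$. As $h=0$ on $\mathcal G$, we get $\mathbb E_\pi h\le\sqrt\eta$, and then $\mathbb E_\pi\exp(h^2/(C\eta))\le2$. Donsker–Varadhan gives
$$\mathbb E_\nu h^2\le C\eta\,\big(1+\mathrm{KL}(\nu\|\pi)\big).$$

Let $y\in\mathcal G$ attain $h(x)$. Iterating (9) and letting $\kappa\downarrow1$ yields $\mathrm{KL}(R_x\|R_y)\le h(x)^2$. Using Donsker–Varadhan once more,
$$\begin{aligned}\mathrm{KL}(R_x\|\bar R)&=\mathrm{KL}(R_x\|R_y)+\mathbb E_{R_x}\log\frac{dR_y}{d\bar R}\\&\le2\,\mathrm{KL}(R_x\|R_y)+\log\big(1+\chi^2(R_y\|\bar R)\big)\le2h(x)^2+2C_2\eta .\end{aligned}$$
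The lemma follows because $I(X;Z)\le\mathbb E_\nu\mathrm{KL}(R_X\|\bar R)$. ∎

*Proof of Theorem 3.* By conditioning on the server's randomness, we may assume that the server is deterministic.

The entries of $A$ are $\pm\Delta/n$. In both cases of the theorem, changing the sign of the $j$th entry of a row changes a message by at most $\kappa\tilde c_j$ in $D_\kappa$, where $\tilde c_j=(2\Delta/n)^2c_j$. Over the whole protocol, these rescaled costs sum to at most $4\rho\Delta^2/n$ for each user. If this exceeds $\eta_0$, then the claimed bound is at least one for $C$ large enough, by Bernoulli's inequality. We may therefore assume that Lemma 8 applies to every message.

Let $\mathcal F_t$ be generated by the first $t$ rounds. Let $J_t$ be the KL divergence of the posterior of $v$ given $\mathcal F_t$ from the uniform law, so that $J_0=0$.

Row $i$ is determined by $x^{(i)}=(v_iv_j)_{j\ne i}$. The map $v\mapsto x^{(i)}$ sends the uniform law to the uniform law. By data processing, the posterior of $x^{(i)}$ given $\mathcal F_{t-1}$ has divergence at most $J_{t-1}$ from uniform.

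Let $\eta_t$ be the sum of all rescaled costs in round $t$, which is $\mathcal F_{t-1}$-measurable. The messages $Z_{t,1},\dots,Z_{t,n}$ of that round are independent given $v$ and $\mathcal F_{t-1}$. Computing mutual information under the conditional law given $\mathcal F_{t-1}$, Lemma 8 yields
$$\mathbb E[J_t\mid\mathcal F_{t-1}]-J_{t-1}=I(v;Z_{t,1},\dots,Z_{t,n})\le\sum_iI(x^{(i)};Z_{t,i})\le C\eta_t(1+J_{t-1}).$$
Thus $(1+J_t)/\prod_{s\le t}(1+C\eta_s)$ is a supermartingale starting at one. On every transcript, $\sum_t\eta_t\le4\rho\Delta^2$. By the inequality of arithmetic and geometric means,
$$\mathbb E[1+J_T]\le\Big(1+\frac{4C\rho\Delta^2}{T}\Big)^T.$$

For a fixed unit vector $y$ and uniform $v$, the variable $\langle y,v\rangle$ is 1-subgaussian, so $\mathbb E\exp(\langle y,v\rangle^2/4)\le\sqrt2$. Donsker–Varadhan gives $\mathbb E[\langle\hat u,v\rangle^2\mid\mathcal F_T]\le4(1+J_T)$. Taking expectations and dividing by $n$ completes the proof. ∎

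## C Necessity of the coherence term (proof of Proposition 4)

This is a reconstruction argument, in the spirit of the coherence lower bound of Hardt and Roth (2013). It applies equally to a curator.

Let $d=n-k$ and $v\in\{\pm1\}^d$. Define the orthonormal vectors $u_1=(\mathbf 1_k,0)/\sqrt k$ and $u_2=(0,v)/\sqrt d$. Take $\varphi\in(0,\pi/6]$ with $\sin\varphi=10\alpha$, let $b=\sqrt{kd}/2$, and set
$$A_v=b(\cot\varphi-\tan\varphi)\,u_1u_1^\top+b\,(u_1u_2^\top+u_2u_1^\top).$$
The nonzero eigenvalues are $b\cot\varphi$ and $-b\tan\varphi$, and the leading eigenvector is $u=u_1\cos\varphi+u_2\sin\varphi$. Therefore $\mu\le n/k$ and the gap is $\Delta=b\cot\varphi$, which gives
$$\rho\Delta^2=\frac{d\cot^2\varphi}{16k}\ge\frac{n}{5000k\alpha^2}.$$

Flipping one coordinate of $v$ changes $k$ symmetric pairs of entries, each by one. By (9), the two transcript laws have KL divergence at most $2\rho k^2=1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. For uniform $v$, any estimate of any coordinate is thus wrong with probability at least $1/4$.

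Suppose that a protocol attains error $\alpha$ with probability $0.99$ for every $v$. Write $\hat P=\hat u\hat u^\top$ with $\langle\hat u,u_1\rangle\ge0$. On success, $\|\hat u-u\|^2\le2\alpha^2$. Each wrong sign among the last $d$ coordinates of $\hat u$ contributes at least $100\alpha^2/d$ to this squared distance. The expected fraction of wrong signs is then at most $0.02+0.01<1/4$, a contradiction. ∎
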